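# Hermitian Clustering Is Optimal for Net Flow Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed graph (digraph) can be clustered by asking for large net flows between its clusters, and the Hermitian adjacency matrix is the standard tool for this task. Existing guarantees for it assume a random input or a spectral gap. This paper determines what can be achieved on arbitrary inputs, for any number $k$ of clusters and any convex, positively homogeneous objective of the net flows. We give one algorithm, which rounds a semidefinite form of the top Hermitian eigenvalue. For every such objective, improving its approximation ratio by more than a universal constant is NP-hard. Under the Unique Games Conjecture its ratio is exactly optimal on Eulerian digraphs, and the optimal ratio for the total trade flow on general digraphs is $(1+o(1))\sqrt k$. The lower bounds follow from a theorem stating that any Eulerian cluster structure can be disguised as any digraph of larger Hermitian norm. We also determine, up to constant factors, how the optimal ratio for trade flow depends on how well clustered the input is.

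# Chapter 1. Introduction

In a trade or migration network, a group of vertices is often recognised by the direction of its exchanges with other groups. Cucuringu et al. [3] proposed to find such groups from the eigenvectors of the Hermitian adjacency matrix. Laenen [16] introduced the *trade flow*, the absolute net flow between two clusters, as a measure of the result. He showed that for two clusters it is maximised in linear time, and he related the cyclic flow between three clusters to the bottom eigenvector of the Hermitian Laplacian.

That work ends by asking for a theory covering every number of clusters, and for a general objective function. Behind both requests lies the question of why the Hermitian matrix should be the right representation at all. Many patterns of flow are possible between $k$ clusters, and one might expect each objective to need its own relaxation.

This paper shows that a single relaxation suffices. Its value, which we call the *Hermitian norm*, is the top eigenvalue of the Hermitian adjacency matrix under the best normalisation of the vertices. To each objective $\Phi$ we attach a number $\rho(\Phi)$, the distortion between the optimum of $\Phi$ and the Hermitian norm. We prove the following.

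* **One optimal algorithm.** Rounding the relaxation gives ratio $\rho+\varepsilon$ on Eulerian digraphs and $2\rho+1+\varepsilon$ on all digraphs. Even on Eulerian digraphs, ratio $\rho/4-\varepsilon$ is NP-hard, and so is ratio $\rho-\varepsilon$ under the Unique Games Conjecture (Theorems 3.2 and 4.2).
* **Explicit thresholds.** We estimate $\rho$ for the natural objectives (Table 3.1). It is $(1+o(1))\sqrt k$ for the total trade flow and $(1+o(1))(2\ell)^{1/4}$ for the top $\ell$ trading pairs. For the $p$-norm of the net flows it stays bounded in $k$ exactly when $p\geqslant 4/3$.
* **Well-clustered inputs.** If the optimal trade flow is at least an $\alpha$ fraction of the total edge weight, where $\alpha\leqslant1/5$, the optimal ratio has order $\min\{\sqrt k,\sqrt{k\log(k/\alpha)}/\log k\}$. For $\alpha=1/5$, an efficient algorithm needs $2^{\Theta(k)}$ clusters to capture a constant fraction of the flow carried by the best $k$ clusters (Theorems 3.6 and 4.5).

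The paper is organised as follows. Chapter 2 fixes notation and reviews earlier work. Chapter 3 contains the Structure Theorem and the algorithms, and Chapter 4 contains the matching lower bounds. Some calculations and two analytic lemmas are proved in the appendices.

# Chapter 2. Background

Section 2.1 introduces flow matrices and the Hermitian norm. Section 2.2 defines the objectives and our complexity assumption, and Section 2.3 discusses related work.

## 2.1 Graphs and Matrices

A *flow matrix* is a real skew-symmetric matrix. We identify a weighted digraph $G=(V,E,w)$ on $n$ vertices with the flow matrix $A_{uv}\triangleq w(u,v)-w(v,u)$, so that its Hermitian adjacency matrix is $iA$. We write $\|A\|$ for the operator norm and $|A|_p\triangleq(\sum_{u<v}|A_{uv}|^p)^{1/p}$. Thus $|A|_1$ is the total edge weight once opposite edges are cancelled. If all row sums of $A$ vanish, we call $A$ a *circulation* and $G$ *Eulerian*.

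A *$k$-partition* is a map $\sigma:V\to[k]$, and clusters may be empty. For any $V\times V$ matrix $B$ we let
$$B^\sigma_{ab}\triangleq\sum_{\sigma(u)=a,\ \sigma(v)=b}B_{uv}.$$
We call $A^\sigma$ the *meta-graph* of $\sigma$. Its entry $A^\sigma_{ab}$ is the net flow from cluster $a$ to cluster $b$. With $\mathbf e_a$ the standard basis vectors, $E_{ab}\triangleq\mathbf e_a\mathbf e_b^\intercal-\mathbf e_b\mathbf e_a^\intercal$ is a unit edge. A *triangle* is a matrix $E_{ab}+E_{bd}+E_{da}$ with $a,b,d$ distinct.

Writing $\langle x,y\rangle=x^\dagger y$, we define the *Hermitian norm* by
$$\|A\|_H\triangleq\max\Big\{\sum_{u<v}A_{uv}\operatorname{Im}\langle z_u,z_v\rangle\ :\ z_u\text{ complex unit vectors}\Big\}.\tag{2.1}$$
This is a semidefinite program. We ignore the arbitrarily small error made in solving such programs.

**Lemma 2.1.** *For every flow matrix $A$ the following hold.*

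1. *$\|A^\sigma\|_H\leqslant\|A\|_H\leqslant|A|_1$ for every partition $\sigma$.*
2. *$2\|A\|_H$ is the least trace of a nonnegative diagonal matrix $\Lambda$ such that $A=\Lambda^{1/2}S\Lambda^{1/2}$ with $\|S\|\leqslant1$. In particular $\|A\|_H\leqslant n\|A\|/2$.*
3. *$|\sum_{u,v}A_{uv}\langle x_u,y_v\rangle|\leqslant2\|A\|_H\max_u\|x_u\|\max_v\|y_v\|$ for vectors in any Hilbert space.*

*Proof.* For statement 1, give each vertex the vector of its cluster, and note that $|\operatorname{Im}\langle z_u,z_v\rangle|\leqslant1$. Next, $2\|A\|_H$ is the maximum of $\operatorname{tr}(iAZ)$ over $Z\succeq0$ with unit diagonal. By strong duality it is the least trace of a diagonal $\Lambda\succeq iA$. Complex conjugation gives $\Lambda\succeq-iA$, and the two inequalities together are equivalent to the factorisation in statement 2. Statement 3 follows from this factorisation and the Cauchy–Schwarz inequality. □

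Taking $\Lambda$ proportional to the degree matrix gives $\|A\|_H\leqslant(1-\lambda_1)\operatorname{vol}(V)/2$, where $\lambda_1$ is the bottom eigenvalue of the normalised Hermitian Laplacian studied in [16].

We will use Krivine's rounding [14], in the algorithmic form of Alon and Naor [1]. Let $\kappa\triangleq\frac2\pi\ln(1+\sqrt2)=0.561\ldots$ Given real unit vectors $x_u,y_v$, it samples in polynomial time mean-zero signs $s_u,t_v$ with $\mathbb E[s_ut_v]=\kappa\langle x_u,y_v\rangle$. Choosing $x_u=(\operatorname{Re}z_u,\operatorname{Im}z_u)$ and $y_v=(\operatorname{Im}z_v,-\operatorname{Re}z_v)$ gives
$$\mathbb E[s_ut_v]=\kappa\operatorname{Im}\langle z_u,z_v\rangle.\tag{2.2}$$

## 2.2 Objective Functions

Fix $k\geqslant3$. An *objective* is a convex real function $\Phi$ on $k\times k$ flow matrices such that $\Phi(\beta N)=\beta\Phi(N)$ for $\beta\geqslant0$. It is therefore subadditive and Lipschitz, and we assume that it can be evaluated. The clustering problem is
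$$\mathrm{OPT}_\Phi(A)\triangleq\max_{\sigma:V\to[k]}\Phi(A^\sigma).$$
Linear objectives measure the flow along a prescribed pattern, as the cyclic flow $N_{12}+N_{23}+N_{31}$ of [16] does. Norms leave the pattern free. The main example is the *total trade flow* $|N|_1$, whose optimum we denote by $\mathrm{TF}_k(A)$. A randomised algorithm has *ratio* $\beta$ if its expected value is at least $\mathrm{OPT}_\Phi(A)/\beta$.

A *unique game* with alphabet $[R]$ is a distribution over constraints $(v,w,\varphi)$, where $v$ is a left vertex, $w$ is a right vertex and $\varphi$ is a permutation of $[R]$. Its *value* is the maximum of $\mathbb P[\lambda(w)=\varphi(\lambda(v))]$ over labellings $\lambda$. We write $\mathrm{UG}(c)$ for the following statement:

> For every $\varepsilon>0$ there is an $R$ for which it is NP-hard to distinguish games of value at least $c-\varepsilon$ from games of value at most $\varepsilon$.

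The statement $\mathrm{UG}(1/2)$ is a published theorem [4, 11]. The statement $\mathrm{UG}(1)$ is the Unique Games Conjecture [9], a proof of which was released in 2026 [21] (see [8]). We keep $c$ as a parameter, since only our exact constants depend on $\mathrm{UG}(1)$.

## 2.3 Related Work

**Flow-Based Clustering of Digraphs.** Cucuringu et al. [3] analyse Hermitian clustering on a directed stochastic block model. Laenen [16], Laenen and Sun [17], and Tyler and Zanetti [25] prove recovery guarantees under gap assumptions. Hayashi, Aksoy and Park [6] interpret the spectral method as a relaxation of trade flow for two clusters, and He, Reinert and Cucuringu [7] optimise flow imbalance with neural networks. These works do not determine the approximability of net flow objectives.

**Grothendieck-Type Problems.** The cut norm algorithm of [1], combined with Littlewood's inequality [18], already yields ratio $O(\sqrt k)$ for trade flow. Charikar, Makarychev and Makarychev [2] used the cut norm to approximate the net forward flow of an ordering within a logarithmic factor, and Guruswami, Manokaran and Raghavendra [5] ruled out constant factors for that problem under $\mathrm{UG}(1)$. Khot and Naor [12] found the threshold for kernel clustering, where both the input and the pattern are positive semidefinite. For linear $\Phi$, Raghavendra's theorem [23] identifies the threshold, up to additive error, with the integrality gap of a relaxation that depends on $\Phi$. It does not evaluate that gap.

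The closest work in method is that of Raghavendra and Steurer [24] on the Grothendieck problem. From them we take rounding by dimension reduction and exhaustive search, and the conversion of a gap instance into a reduction. Our long code framework is that of [10, 19], and signed tests appear in [13, 24]. The new ingredient is a test built from an arbitrary circulation, which makes the hidden structure independent of the gap instance. It uses the fact that every contraction is a cross-covariance of Gaussian vectors, in the spirit of Kwapień's characterisation of Hilbert space [15].

# Chapter 3. Algorithms

Section 3.1 compares every objective with the Hermitian norm. Section 3.2 turns this comparison into an algorithm and evaluates its ratio. Section 3.3 treats well-clustered digraphs.

## 3.1 Structure Theorem

We consider the most and the least that one unit of Hermitian norm can be worth:
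$$\Gamma\triangleq\max\{\Phi(N):N\text{ a }k\times k\text{ circulation},\ \|N\|_H\leqslant1\},$$
$$\gamma\triangleq\inf\{\mathrm{OPT}_\Phi(M):M\text{ a flow matrix of any size},\ \|M\|_H=1\}.$$
Let $\Delta$ be the maximum of $\Phi$ over triangles, and $L$ its maximum over unit edges. Both are nonnegative, because $\Phi(N)+\Phi(-N)\geqslant0$. Let the *surplus* $\operatorname{sur}(A)$ be the sum of the positive row sums of $A$.

As observed in [16], separating the vertices of positive row sum from the rest gives a meta-graph $\operatorname{sur}(A)E_{ab}$. With the best labels $a,b$, this *surplus partition* has value $L\operatorname{sur}(A)$. By Lemma 2.1 it also shows that $\operatorname{sur}(A)\leqslant\|A\|_H$.

**Theorem 3.1 (The Structure Theorem).** *For every objective $\Phi$ and flow matrix $A$ the following hold.*

1. *$\mathrm{OPT}_\Phi(A)\geqslant\gamma\|A\|_H$, and $\kappa\Delta/8\leqslant\gamma\leqslant\Delta/2$.*
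2. *If $A$ is a circulation, then $\mathrm{OPT}_\Phi(A)\leqslant\Gamma\|A\|_H$.*
3. *In general, $\mathrm{OPT}_\Phi(A)\leqslant L\operatorname{sur}(A)+2\Gamma\|A\|_H$.*

*Proof.* The first inequality is the definition of $\gamma$. To bound $\gamma$ from below, let $T=E_{ab}+E_{bd}+E_{da}$ satisfy $\Phi(T)=\Delta$, and apply (2.2) to optimal vectors for $A$. Given the signs, draw the clusters $\sigma(u)$ independently from the probability vectors
$$p_u=\tfrac14(\mathbf e_a+\mathbf e_b+2\mathbf e_d)+s_ux+t_uy,\qquad x=\tfrac14(\mathbf e_a-\mathbf e_d),\quad y=\tfrac14(\mathbf e_b-\mathbf e_d).$$
Since $A$ has zero diagonal, $\mathbb EA^\sigma=\mathbb E\sum_{u,v}A_{uv}p_up_v^\intercal$. The terms containing a single sign have mean zero, and the terms symmetric in $u,v$ cancel. Hence
$$\mathbb EA^\sigma=\sum_{u,v}A_{uv}\mathbb E[s_ut_v]\,(xy^\intercal-yx^\intercal)=2\kappa\|A\|_H\cdot\frac T{16}.$$
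Jensen's inequality gives $\mathbb E\Phi(A^\sigma)\geqslant\kappa\Delta\|A\|_H/8$.

To bound $\gamma$ from above, take the directed 4-cycle. Its Hermitian norm is 4, as the numbers $1,i,-1,-i$ show. Each of its meta-graphs is a sum of at most two triangles, so its optimum is at most $2\Delta$.

Statement 2 follows from Lemma 2.1, since meta-graphs of circulations are circulations.

For statement 3, let $N=A^\sigma$ have row sums $r_a$, and put $\beta=\sum_a(r_a)_+\leqslant\operatorname{sur}(A)$. Define $N'=\beta^{-1}\sum_{a,b}(r_a)_+(r_b)_-E_{ab}$, with $N'=0$ if $\beta=0$. Then $\Phi(N')\leqslant L\beta$ and $\|N'\|_H\leqslant\beta\leqslant\|A\|_H$. The matrix $N-N'$ is a circulation of Hermitian norm at most $2\|A\|_H$, and subadditivity finishes the proof. □

Every circulation is a nonnegative combination of triangles. So if $\Delta=0$ then $\Gamma=0$, and the surplus partition solves the problem exactly. From now on we assume $\Delta>0$ and define
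$$\rho(\Phi)\triangleq\Gamma/\gamma.$$
Theorem 3.1 gives $\rho\geqslant1$ and
$$2\Gamma/\Delta\leqslant\rho\leqslant15\,\Gamma/\Delta.\tag{3.1}$$
Thus $\rho$ is determined within a constant factor by a calculation on $k\times k$ matrices.

## 3.2 Analysis of Hermitian Clustering

**Theorem 3.2.** *For every objective $\Phi$ and $\varepsilon>0$, the algorithm below runs in polynomial time and returns a partition of expected value at least*
$$\max\{(1-\varepsilon)\gamma\|A\|_H,\ L\operatorname{sur}(A)\}.$$
*Its ratio is therefore at most $\rho/(1-\varepsilon)$ on Eulerian digraphs, and at most $1+2\rho/(1-\varepsilon)$ on all digraphs.*

**Algorithm Description.** Let $r=\lceil25/\varepsilon^2\rceil$.

1. Solve (2.1), obtaining unit vectors $z_u\in\mathbb C^n$.
2. Set $x_u=Jz_u/\sqrt r$, where $J$ is an $r\times n$ matrix of independent standard complex Gaussians.
3. Obtain $y_u$ from $x_u/\|x_u\|$ by rounding all real and imaginary parts towards zero to multiples of $1/r$. Group the vertices with equal $y_u$.
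4. Try every assignment of these groups to $k$ clusters, and also try the surplus partition. Return the best result.

Only the last step depends on $\Phi$. The first three steps compress the digraph to constant size while keeping almost all of its Hermitian norm.

**Lemma 3.3.** *For every $r\geqslant1$, Steps 1–3 produce a partition $\sigma$ with at most $(2r+1)^{2r}$ clusters and $\mathbb E\|A^\sigma\|_H\geqslant(1-5/\sqrt r)\|A\|_H$.*

*Proof.* We have $\mathbb E\langle x_u,x_v\rangle=\langle z_u,z_v\rangle$ and $\mathbb E(\|x_u\|-1)^2\leqslant\mathbb E(\|x_u\|^2-1)^2=1/r$. Rounding moves a vector by at most $\sqrt{2/r}$. So in the Hilbert space of random vectors, $x_u$ and $y_u$ have norm at most 1 and distance at most $(1+\sqrt2)/\sqrt r$. Write
$$\langle y_u,y_v\rangle-\langle x_u,x_v\rangle=\langle y_u-x_u,y_v\rangle+\langle x_u,y_v-x_v\rangle$$
and apply statement 3 of Lemma 2.1 to both terms. This gives
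$$\mathbb E\sum_{u<v}A_{uv}\operatorname{Im}\langle y_u,y_v\rangle\geqslant\Big(1-\frac{2(1+\sqrt2)}{\sqrt r}\Big)\|A\|_H.$$
The vectors $y_u$ are constant on clusters and have length at most 1, so the sum on the left is at most $\|A^\sigma\|_H$. □

*Proof of Theorem 3.2.* Step 4 tries a constant number of assignments, and finds value at least $\mathrm{OPT}_\Phi(A^\sigma)\geqslant\gamma\|A^\sigma\|_H$. Now apply Lemma 3.3 and Theorem 3.1. □

**The Ratio for Specific Objectives.** We next estimate $\rho$.

| Objective $\Phi(N)$ | $\rho(\Phi)$ |
|---|---|
| Total trade flow | $(1+o(1))\sqrt k$ |
| Sum of the $\ell$ largest trade flows, $\ell\leqslant\binom k2$ | $(1+o(1))(2\ell)^{1/4}$ as $\ell\to\infty$ |
| Cyclic flow, $k=3$ | between $1.53$ and $5.5$ |
| $p$-norm of the net flows, $1\leqslant p<4/3$ | $\Theta(k^{2/p-3/2})$ |
| $p$-norm of the net flows, $p\geqslant4/3$ | $\Theta(1)$ |
| Flow along a directed path or cycle on $[k]$ | $\Theta(1)$ |
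| Flow down a hierarchy, $\sum_{a<b}N_{ab}$ | $\Theta(\log k)$ |

Table 3.1: The value of $\rho$ for natural objectives.

**Theorem 3.4.** *The estimates in Table 3.1 hold. For the first three rows they also bound the ratio of the algorithm on all digraphs, when $\varepsilon$ is small enough.*

The upper bounds use a semidefinite form of Littlewood's $4/3$ inequality [18].

**Lemma 3.5.** *Every flow matrix satisfies $|N|_{4/3}\leqslant2^{1/4}\|N\|_H$.*

*Proof.* Write $N=\Lambda^{1/2}S\Lambda^{1/2}$ as in Lemma 2.1. The rows and columns of $S$ have length at most 1, so Hölder's inequality gives
$$2|N|_{4/3}^{4/3}=\sum_{a,b}(\Lambda_{aa}|S_{ab}|^2)^{1/3}(\Lambda_{bb}|S_{ab}|^2)^{1/3}(\Lambda_{aa}\Lambda_{bb})^{1/3}\leqslant(\operatorname{tr}\Lambda)^{4/3}=(2\|N\|_H)^{4/3}.\quad\square$$

The lower bounds use the *Paley tournament* $P_q$, for a prime $q\equiv3\pmod4$. Its $(a,b)$ entry is the quadratic character of $b-a$. It is a circulation, and $P_qP_q^\intercal=qI-\mathbf 1\mathbf 1^\intercal$. Hence
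$$|P_q|_1=\tbinom q2,\qquad\|P_q\|=\sqrt q,\qquad\|P_q\|_H\leqslant q^{3/2}/2.\tag{3.2}$$
By the prime number theorem in progressions, the largest such prime below $x$ is $(1-o(1))x$.

*Proof of Theorem 3.4.* Let $\Phi$ be the sum of the $\ell$ largest trade flows. Lemma 3.5 gives
$$\Phi(N)\leqslant\ell^{1/4}|N|_{4/3}\leqslant(2\ell)^{1/4}\|N\|_H$$
for every flow matrix $N$, whether or not it is a circulation. So $\Gamma\leqslant(2\ell)^{1/4}$, and the ratio of the algorithm on all digraphs is at most $(2\ell)^{1/4}/((1-\varepsilon)\gamma)$.

If $N$ is supported on at most $\sqrt{2\ell}$ clusters, then $\Phi(N)=|N|_1\geqslant\|N\|_H$. Lemma 3.3 therefore gives $\gamma\geqslant1-o(1)$, and a single edge gives $\gamma\leqslant1$. The largest $P_q$ with $q\leqslant\sqrt{2\ell}$ gives $\Gamma\geqslant(q-1)/\sqrt q=(1-o(1))(2\ell)^{1/4}$. This proves the second row, and the first row is the case $\ell=\binom k2$. The remaining rows are computed in Appendix A.1. □

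## 3.3 Well-Clustered Digraphs

We call $A$ *$\alpha$-clustered* if $\mathrm{TF}_k(A)\geqslant\alpha|A|_1$. On such inputs the ratio $\sqrt k$ can be improved. Here and in Section 4.3, $k$ is sufficiently large and all implied constants are absolute.

**Theorem 3.6.** *There are randomised polynomial-time algorithms with the following guarantees.*

1. *For $0<\alpha\leqslant1/5$, the trade flow of $\alpha$-clustered digraphs is approximated with ratio $O(\min\{\sqrt k,\sqrt{k\log(k/\alpha)}/\log k\})$.*
2. *For $4\leqslant K\leqslant4^k$, given a $\frac15$-clustered digraph, one finds a $K$-partition of expected trade flow $\Omega(\sqrt{(\log K)/k})\,|A|_1$.*

We need a bounded function whose low-degree part is linear, similar to the one behind Pisier's bound on the Rademacher projection [22]. It is constructed in Appendix A.2.

**Lemma 3.7.** *For all integers $r,D\geqslant1$ there is $\psi:\{\pm1\}^r\to[-1,1]$ whose Fourier part of degree at most $D$ is $(x_1+\dots+x_r)/(4\sqrt{rD})$.*

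*Proof of Theorem 3.6.* Write $Y_{uv}=\operatorname{Im}\langle z_u,z_v\rangle$, and solve (2.1) with the additional constraints $|Y_{uv}|\leqslant1/\sqrt k$.

We first show that the value of this program is at least $\mathrm{TF}_k(A)/\sqrt k$. Let $F$ be the sign matrix of an optimal meta-graph. The vectors $z_a=(\mathbf e_a+iF\mathbf e_a/\sqrt k)/\sqrt2$ have length at most 1 and satisfy $\operatorname{Im}\langle z_a,z_b\rangle=F_{ab}/\sqrt k$. Extend each to unit length in a new coordinate, and give each vertex the vector of its cluster.

To round, fix $1\leqslant r\leqslant k$ and take $r$ independent samples from (2.2). Let $\sigma(u)=(s_u^j,t_u^j)_{j\leqslant r}$, which defines a $4^r$-partition. For any $D$, the number $\Psi_{uv}=\psi(s_u^1t_v^1,\dots,s_u^rt_v^r)$ lies in $[-1,1]$ and depends only on $\sigma(u)$ and $\sigma(v)$. Therefore $|A^\sigma|_1\geqslant\frac12\sum_{u,v}A_{uv}\Psi_{uv}$.

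We have $\mathbb E\Psi_{uv}=\sum_{I\subseteq[r]}\widehat\psi(I)(\kappa Y_{uv})^{|I|}$. By the Cauchy–Schwarz inequality and $\binom rj\leqslant r^j/j!$,
$$\Big|\mathbb E\Psi_{uv}-\frac\kappa4\sqrt{\frac rD}\,Y_{uv}\Big|\leqslant\Big(\sum_{j>D}\binom rj\Big(\frac{\kappa^2}k\Big)^j\Big)^{1/2}\leqslant\Big(\frac{\kappa^2r}k\Big)^{(D+1)/2}.$$
It follows that
$$\mathbb E|A^\sigma|_1\geqslant\kappa\sqrt{\frac rk}\left(\frac{\mathrm{TF}_k(A)}{4\sqrt D}-\kappa^D\Big(\frac rk\Big)^{D/2}|A|_1\right).$$
For $D\geqslant10$ we have $\kappa^D\leqslant1/(40\sqrt D)$. If also $(r/k)^{D/2}\leqslant5\alpha$, then the bracket is at least $\mathrm{TF}_k(A)/(8\sqrt D)$.

For statement 2, take $r=\lfloor\log_4K\rfloor$ and $D=10$. For statement 1, take $r=\lfloor\log_4k\rfloor\leqslant\sqrt k$ and $D=10+\lceil4\ln(1/\alpha)/\ln k\rceil$. The ratio is then $O(\sqrt{kD/r})=O(\sqrt{k\log(k/\alpha)}/\log k)$. The other term of the minimum comes from Theorem 3.4. □

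# Chapter 4. Hardness

Section 4.1 states the Hiding Theorem and deduces that Theorem 3.2 is optimal. Section 4.2 proves the Hiding Theorem. Section 4.3 uses the same reduction to show that Theorem 3.6 is optimal.

## 4.1 Hiding Theorem

Informally, a digraph can have a cluster structure $N$ and yet appear, to every efficient algorithm, to offer nothing more than another digraph $M$. The only relation required between the two is an inequality of Hermitian norms.

**Theorem 4.1 (The Hiding Theorem).** *Assume $\mathrm{UG}(c)$. Let $N$ be a rational $k\times k$ circulation, and let $M$ be a rational flow matrix with $\|N\|_H<\|M\|_H$. For every $K$ and $\varepsilon>0$, it is NP-hard to distinguish the following cases for a circulation $A$.*

* *Yes: there is a $k$-partition $\sigma$ with $A^\sigma=\beta N$ for some $\beta\geqslant c^2$.*
* *No: for every $K$-partition $\sigma$ of $A$, there is a random $K$-partition $\sigma'$ of $M$ with $|A^\sigma-\mathbb EM^{\sigma'}|_1\leqslant\varepsilon$.*

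For $c=1$ the condition on the norms is sharp. In the Yes case $\|A\|_H\geqslant\|N\|_H$. In the No case with $K\geqslant(2r+1)^{2r}$, Lemma 3.3 gives $(1-5/\sqrt r)\|A\|_H\leqslant\|M\|_H+\varepsilon$. So if $\|N\|_H>\|M\|_H$, computing $\|A\|_H$ separates the two cases once $K$ is large and $\varepsilon$ is small.

**Theorem 4.2.** *Assume $\mathrm{UG}(c)$. For every objective $\Phi$ with $\Delta>0$, it is NP-hard to approximate $\mathrm{OPT}_\Phi$ on Eulerian digraphs with any fixed ratio smaller than $c^2\rho(\Phi)$.*

*Proof.* Choose a rational circulation $N$ with $\|N\|_H<1$ and $\Phi(N)\geqslant\Gamma-\varepsilon$. Choose a rational $M$ with $\|M\|_H>1$ and $\mathrm{OPT}_\Phi(M)\leqslant\gamma+\varepsilon$. Apply Theorem 4.1 with $K=k$. In the Yes case $\mathrm{OPT}_\Phi(A)\geqslant c^2(\Gamma-\varepsilon)$. In the No case, convexity and Lipschitz continuity give $\mathrm{OPT}_\Phi(A)\leqslant\gamma+O_\Phi(\varepsilon)$. Now let $\varepsilon$ be small. □

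In particular, ratio $(1/4-o(1))\sqrt k$ for the total trade flow is NP-hard unconditionally. Under $\mathrm{UG}(1)$ the same holds for ratio $(1-o(1))\sqrt k$, which matches Theorem 3.4.

## 4.2 Analysis of the Reduction

**Description of the Reduction.** Fix a rational $\eta\in(0,1)$, a rational $k\times k$ circulation $N_0$, and a rational probability vector $\nu$ with positive entries, such that
$$\|D_\nu^{-1/2}N_0D_\nu^{-1/2}\|\leqslant2,\qquad D_\nu\triangleq\operatorname{diag}(\nu).\tag{4.1}$$
For $\zeta\in\mathbb C$ with $|\zeta|\leqslant1$, define the real matrix
$$\mu_\zeta\triangleq\nu\nu^\intercal+\eta^2\Big(\operatorname{Re}\zeta\cdot(D_\nu-\nu\nu^\intercal)+\operatorname{Im}\zeta\cdot\frac{N_0}2\Big).$$
Its row sums and column sums are given by $\nu$, and $\mu_\zeta^\intercal=\mu_{\bar\zeta}$. It may have negative entries. These are allowed, because a negative entry of a flow matrix is an edge in the opposite direction.

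Take a unique game with alphabet $[R]$. The vertices of our digraph are the pairs $(w,y)$, where $w$ is a right vertex and $y\in[k]^R$. For a left vertex $v$ and $x\in[k]^R$, draw a constraint $(v,w,\varphi)$ conditioned on $v$, and let $p_{v,x}$ be the probability vector of the vertex $(w,x\circ\varphi^{-1})$. Define
$$B_\zeta\triangleq\mathbb E_v\sum_{x,y\in[k]^R}\Big(\prod_{j=1}^R\mu_\zeta(x_j,y_j)\Big)p_{v,x}\,p_{v,y}^\intercal.$$
Then $B_\zeta^\intercal=B_{\bar\zeta}$, and the row sums of $B_\zeta$ do not depend on $\zeta$. When $\zeta$ has rational real and imaginary parts, $B_\zeta$ is computable in polynomial time. Our hard instances will be linear combinations of these matrices.

Let $\mathcal S_K$ be the simplex of probability vectors on $[K]$. A $K$-partition $\sigma$ defines maps $f_v:[k]^R\to\mathcal S_K$, where $f_v(x)$ is the law of the cluster of a vertex drawn from $p_{v,x}$. We then have
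$$B_\zeta^\sigma=\mathbb E_vQ_\zeta(f_v),\qquad Q_\zeta(f)\triangleq\sum_{x,y}\Big(\prod_j\mu_\zeta(x_j,y_j)\Big)f(x)f(y)^\intercal.$$

**Completeness.** A good labelling of the game reveals $N_0$.

**Lemma 4.3.** *If the game has value $c'$, there are a $k$-partition $\sigma$ and $\theta\geqslant(c')^2$ such that $B_\zeta^\sigma=\theta\mu_\zeta+(1-\theta)\nu\nu^\intercal$ for all $\zeta$.*

*Proof.* Let $\lambda$ be an optimal labelling, and put $\sigma(w,y)=y_{\lambda(w)}$. Then $f_v(x)=\sum_j\theta_{v,j}\mathbf e_{x_j}$, where $\theta_{v,j}=\mathbb P[\varphi^{-1}(\lambda(w))=j\mid v]$. In $Q_\zeta(f_v)$, a pair of equal coordinates contributes $\mu_\zeta$, and a pair of distinct coordinates contributes $\nu\nu^\intercal$. So the identity holds with
$$\theta=\mathbb E_v\sum_j\theta_{v,j}^2\geqslant(\mathbb E_v\theta_{v,\lambda(v)})^2=(c')^2.\qquad\square$$

**Soundness.** When the game has small value, the signed matrix $\mu_\zeta$ can be replaced by a Gaussian probability distribution with the same second moments. Let $\chi_0=1,\chi_1,\dots,\chi_{k-1}$ be a real orthonormal basis of $L^2(\nu)$, and define
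$$C_{lm}\triangleq\frac12\sum_{a,b}(N_0)_{ab}\chi_l(a)\chi_m(b)\quad(1\leqslant l,m<k),\qquad C_\zeta\triangleq\operatorname{Re}\zeta\cdot I+\operatorname{Im}\zeta\cdot C.$$
The matrix $C$ is skew-symmetric, and $\|C\|\leqslant1$ by (4.1). Hence $\|C_\zeta\|\leqslant|\zeta|\leqslant1$.

It follows that there are standard Gaussian vectors $X,Y\in(\mathbb R^{k-1})^R$ whose blocks $(X_j,Y_j)$ are independent and jointly Gaussian with $\mathbb EX_jY_j^\intercal=C_\zeta$. We call them *$\zeta$-correlated*. For a measurable $g:(\mathbb R^{k-1})^R\to\mathcal S_K$, let
$$W_\zeta(g)\triangleq\mathbb E\,g(X)g(Y)^\intercal.$$
This matrix is a probability distribution on $[K]^2$.

**Lemma 4.4.** *For all $K$ and $\varepsilon>0$ there is $\varepsilon_0>0$, independent of $R$, with the following property. If the game has value at most $\varepsilon_0$, then for every $K$-partition $\sigma$ there are maps $g_v$ into $\mathcal S_K$ such that, for all $|\zeta|\leqslant1$, every entry of $B_\zeta^\sigma-\mathbb E_vW_\zeta(g_v)$ has absolute value at most $\varepsilon$.*

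*Proof.* Expand a function on $([k]^R,\nu^{\otimes R})$ as $f=\sum_m\widehat f(m)\prod_j\chi_{m_j}(x_j)$, and let $|m|$ count the nonzero entries of $m$. We use three standard notions.

* The noise operator $U_\eta$ multiplies $\widehat f(m)$ by $\eta^{|m|}$. It is an averaging operator, so it preserves maps into $\mathcal S_K$.
* The influences are $\operatorname{Inf}_j(f)\triangleq\sum_{m_j\neq0}\|\widehat f(m)\|^2$.
* The polynomial $\widetilde f(X)$ is obtained by replacing $\chi_l(x_j)$ with $X_{j,l}$ for $l\geqslant1$. It has the same $L^2$ norm as $f$.

The sum $\sum_{a,b}\mu_\zeta(a,b)\chi_l(a)\chi_m(b)$ equals 1 if $l=m=0$. It equals 0 if exactly one index is zero, and $\eta^2(C_\zeta)_{lm}$ otherwise. Multiplying over the coordinates gives, for $h=U_\eta f$ and $\zeta$-correlated $X,Y$,
$$Q_\zeta(f)=\mathbb E\,\widetilde h(X)\widetilde h(Y)^\intercal.\tag{4.2}$$
In particular, the entries of $Q_\zeta(f_v)$ lie in $[-1,1]$.

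Put $h_v=U_\eta f_v$, and call $v$ *good* if all influences of $h_v$ are at most $\delta$. By the invariance principle (Lemma B.1), we can choose $\delta$ independently of $R$ so that the following holds. For each good $v$, some map $g_v$ into $\mathcal S_K$ is within $\varepsilon/4$ of $\widetilde h_v$ in $L^2$, in each of its $K$ coordinates. By (4.2) and the Cauchy–Schwarz inequality, $Q_\zeta(f_v)$ and $W_\zeta(g_v)$ then differ by at most $\varepsilon/2$ in each entry.

For bad $v$ take any $g_v$, so that the entries differ by at most 2. It remains to show that $\mathbb P[v\text{ is bad}]\leqslant\varepsilon/4$.

For a right vertex $w$, let $h_w$ be the result of applying $U_\eta$ to $y\mapsto\mathbf e_{\sigma(w,y)}$. Its influences are each at most 1, and they sum to at most $\max_dd\eta^{2d}\leqslant1/(1-\eta^2)$. So at most $2/(\delta(1-\eta^2))$ coordinates have influence at least $\delta/2$. Label $w$ by a uniformly random one of these, or arbitrarily if there are none.

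Label a bad $v$ by a coordinate $j$ with $\operatorname{Inf}_j(h_v)>\delta$. By convexity, $\mathbb E[\operatorname{Inf}_{\varphi(j)}(h_w)\mid v]>\delta$. Hence $\operatorname{Inf}_{\varphi(j)}(h_w)\geqslant\delta/2$ with conditional probability at least $\delta/2$. This labelling shows that
$$\varepsilon_0\geqslant\mathbb P[v\text{ is bad}]\cdot\delta^2(1-\eta^2)/4,$$
so it suffices to take $\varepsilon_0=\varepsilon\delta^2(1-\eta^2)/16$. □

*Proof of Theorem 4.1.* After scaling both matrices by a rational number, we may assume $\|N\|_H<1<\|M\|_H$. Apply Lemma 2.1 to $N$, and increase the entries of $\Lambda$ to positive rationals with sum 2. Setting $D_\nu=\Lambda/2$ and $N_0=N$ then satisfies (4.1).

Choose a Gram matrix $Z$ of complex unit vectors, indexed by the vertices of $M$, such that
$$\xi\triangleq\sum_{u<u'}M_{uu'}\operatorname{Im}Z_{uu'}>1.$$
By a small perturbation we may take its entries to have rational real and imaginary parts. The reduction outputs
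$$A\triangleq\sum_{u,u'}M_{uu'}B_{Z_{uu'}}.$$
Since $B_\zeta^\intercal=B_{\bar\zeta}$, this is a flow matrix. Since the entries of $M$ sum to zero, it is a circulation.

Suppose the game has value at least $c-\varepsilon_0$, and take $\sigma$ from Lemma 4.3. All terms symmetric in $u,u'$ cancel, which leaves $A^\sigma=\theta\eta^2\xi N$. We fix $\eta$ with $\eta^2\xi>1$, so that $\theta\eta^2\xi\geqslant c^2$ when $\varepsilon_0$ is small.

Suppose instead that the game has value at most $\varepsilon_0$, and let $\sigma$ be a $K$-partition. For small $\varepsilon_0$, Lemma 4.4 gives maps $g_v$ with
$$\Big|A^\sigma-\mathbb E_v\sum_{u,u'}M_{uu'}W_{Z_{uu'}}(g_v)\Big|_1\leqslant\varepsilon.\tag{4.3}$$

We claim that all the Gaussian pairs in (4.3) can be realised simultaneously. Consider the real symmetric matrix $\operatorname{Re}Z\otimes I+\operatorname{Im}Z\otimes C$, whose $(u,u')$ block is $C_{Z_{uu'}}$. The matrix $C$ is unitarily diagonalisable, with eigenvalues $is$ where $s\in[-1,1]$. So the block matrix is unitarily equivalent to a direct sum of matrices
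$$\operatorname{Re}Z+is\operatorname{Im}Z=\frac{1+s}2Z+\frac{1-s}2\overline Z\succeq0.$$
It is therefore a covariance matrix. Taking $R$ independent samples gives Gaussian vectors $X^{(u)}$ such that every pair $X^{(u)},X^{(u')}$ is $Z_{uu'}$-correlated.

Now draw $v$ and these vectors, and then draw the clusters $\sigma'(u)$ independently from $g_v(X^{(u)})$. Since $M$ has zero diagonal, $\mathbb EM^{\sigma'}$ is exactly the matrix subtracted in (4.3). □

## 4.3 Well-Clustered Digraphs

In Theorem 4.1 the hidden flow may be a tiny fraction of the total weight. We now control this fraction.

**Theorem 4.5.** *There are absolute constants $c_1,c_2>0$ such that the following tasks are NP-hard.*

1. *For $0<\alpha\leqslant1/5$, given an $\alpha$-clustered digraph, find a $k$-partition that approximates the trade flow with ratio $c_1\min\{\sqrt k,\sqrt{k\log(k/\alpha)}/\log k\}$.*
2. *For $K\geqslant4$, given a $\frac15$-clustered digraph, find a $K$-partition of trade flow at least $c_2\sqrt{(\log K)/k}\,|A|_1$.*

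The idea is to use only those $B_{it}$ that are nonnegative, and to extrapolate from them to a larger $t$. The next lemma bounds the extrapolation error.

**Lemma 4.6.** *For every map $g$ into $\mathcal S_K$, the function $t\mapsto W_{it}(g)$ on $(-1,1)$ extends analytically to the open unit disc. The absolute values of the entries of the extension sum to at most $K^{|t|^2}$.*

*Proof.* Let $X,Y$ be $i$-correlated, and let $U_t$ multiply the Hermite part of degree $d$ by $t^d$. For real $t$, Mehler's formula gives $W_{it}(g)_{ab}=\mathbb E[g_a(X)(U_tg_b)(Y)]$. The right-hand side is analytic for $|t|<1$.

Gaussian hypercontractivity [20, Chapter 11] states that $\|U_sf\|_2\leqslant\|f\|_{1+s^2}$ for $0\leqslant s\leqslant1$. Since the $g_a$ are nonnegative and sum to 1,
$$\sum_{a,b}\big|\mathbb E[g_a(X)(U_tg_b)(Y)]\big|\leqslant\sum_b\|U_tg_b\|_2=\sum_b\|U_{|t|}g_b\|_2\leqslant\sum_b(\mathbb Eg_b)^{1/(1+|t|^2)}.$$
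By concavity, the last sum is at most $K^{|t|^2}$. □

*Proof of Theorem 4.5.* Take a prime $q\equiv3\pmod4$ in $[k/2,k]$ and a rational $\tau\in[1/\sqrt q,2/\sqrt q]$. Run the reduction from $\mathrm{UG}(1/2)$ on $q$ states, with $\nu$ uniform and $N_0=2P_q/(\tau q^2)$. Condition (4.1) holds by (3.2), and
$$\mu_{it}=q^{-2}\big(\mathbf 1\mathbf 1^\intercal+\eta^2(t/\tau)P_q\big).$$
Put $A_t\triangleq B_{it}-B_{-it}$ for real $t\in(-1,1)$. We record three facts.

* **Weight.** For $|t|\leqslant\tau$, the matrix $B_{it}$ is nonnegative with total mass 1, so $|A_t|_1\leqslant1$.
* **Yes case.** By Lemma 4.3, one partition satisfies $A_t^\sigma=(t/\tau)N_1$ for all $t$, where $|N_1|_1=\theta\eta^2(1-1/q)$. This is at least $1/5$ when $\eta$ is close to 1 and $\varepsilon_0$ is small.
* **No case.** By Lemmas 4.4 and 4.6, every $K$-partition has an analytic, skew-symmetric matrix function $F$ on the unit disc with $F(0)=0$ and $|F(t)|_1\leqslant K^{|t|^2}$. For real $t$ it also satisfies $|F(t)|_1\leqslant1$ and $|A_t^\sigma-F(t)|_1\leqslant\varepsilon$. Here $\varepsilon$ is as small as we wish.

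For statement 2, output $A=A_\tau$. In the Yes case $A$ is $\frac15$-clustered and $|A|_1\geqslant1/5$. In the No case, apply the Schwarz lemma on the disc of radius $1/\sqrt{\ln K}$. This gives $|F(\tau)|_1\leqslant e\tau\sqrt{\ln K}$, a bound that is trivial if $\tau$ lies outside that disc. So every $K$-partition has trade flow $O(\sqrt{(\log K)/k})$, and an algorithm for the task would separate the two cases. Taking $K=k$ also proves statement 1 for $\alpha>1/k$.

Now let $\alpha\leqslant1/k$. Set
$$D=\Big\lfloor\min\Big\{\ln k,\frac{\ln(1/\alpha)}{\ln k}\Big\}\Big\rfloor\geqslant1,\qquad t_1=\sqrt{D/\ln k}<1,$$
and choose a rational $t_0\in[t_1/9,t_1/8]$. For large $k$ we have $t_0\geqslant5\tau$. Let $\beta_0,\dots,\beta_D$ be the Lagrange coefficients that evaluate at $t_0$ the interpolating polynomial with nodes $\tau_j=\tau(2j/D-1)$. Output $A=\sum_j\beta_jA_{\tau_j}$. Then
$$|A|_1\leqslant\sum_j|\beta_j|\leqslant\sum_j\frac{(2t_0)^D}{(2\tau/D)^D\,j!\,(D-j)!}\leqslant\Big(\frac{2et_0}\tau\Big)^D\leqslant k^D\leqslant\frac1\alpha.$$

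In the Yes case, interpolation is exact because $A_t^\sigma$ is linear in $t$. So $\mathrm{TF}_k(A)\geqslant t_0/(5\tau)\geqslant1$, and $A$ is $\alpha$-clustered.

In the No case with $K=k$, put $\omega(z)=\prod_j(z-\tau_j)$. Hermite's interpolation formula reads
$$F(t_0)-\sum_j\beta_jF(\tau_j)=\frac1{2\pi i}\oint_{|z|=t_1}\frac{\omega(t_0)}{\omega(z)}\cdot\frac{F(z)}{z-t_0}\,dz.$$
On the contour we have $|F(z)|_1\leqslant e^D$, $|\omega(t_0)/\omega(z)|\leqslant(2/7)^{D+1}$ and $|z-t_0|\geqslant7t_1/8$. So the right-hand side has norm at most $\frac87(2/7)^{D+1}e^D<1/2$. Consequently $\mathrm{TF}_k(A)\leqslant3/2+\varepsilon k^D\leqslant2$.

The gap between the two cases is at least $t_0/(10\tau)=\Omega(\sqrt{kD/\ln k})$, which is the required bound. □

# Chapter 5. Concluding Remarks

We have shown that the Hermitian relaxation is optimal for all convex, positively homogeneous net flow objectives at once. Optimality is exact on Eulerian digraphs under $\mathrm{UG}(1)$. Unconditionally, and on all digraphs, it holds up to a factor $(2\rho+1)/(\rho/4)\leqslant12$.

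**The Role of Three Clusters.** The cases $k=2$ and $k=3$ studied in [16] account for the general problem up to a constant. By the proof of Theorem 3.1, the better of the surplus partition and one three-cluster cyclic partition has ratio at most $1+16\Gamma/(\kappa\Delta)=O(\rho)$, for every objective. Richer meta-graphs can carry much more flow, but Theorem 4.1 shows that they can be hidden. Recovering them therefore requires an assumption on the input, such as a spectral gap.

**Open Questions.** For a general objective on non-Eulerian digraphs, we locate the threshold under $\mathrm{UG}(1)$ only between $\rho$ and $2\rho+1$. For the cyclic flow it equals $\rho$, a Grothendieck-type constant whose numerical value we do not know. Our hard instances are weighted, and $k$ is fixed as $n$ grows. Finally, the objectives of [16] that are normalised by cluster size do not depend on the meta-graph alone, and our results do not cover them.

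# Bibliography

[1] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35(4), 2006.

[2] M. Charikar, K. Makarychev, and Y. Makarychev. On the advantage over random for maximum acyclic subgraph. In *FOCS*, 2007.

[3] M. Cucuringu, H. Li, H. Sun, and L. Zanetti. Hermitian matrices for clustering directed graphs: insights and applications. In *AISTATS*, 2020.

[4] I. Dinur, S. Khot, G. Kindler, D. Minzer, and M. Safra. Towards a proof of the 2-to-1 games conjecture? In *STOC*, 2018.

[5] V. Guruswami, R. Manokaran, and P. Raghavendra. Beating the random ordering is hard: inapproximability of maximum acyclic subgraph. In *FOCS*, 2008.

[6] K. Hayashi, S. G. Aksoy, and H. Park. Skew-symmetric adjacency matrices for clustering directed graphs. *arXiv:2203.01388*, 2022.

[7] Y. He, G. Reinert, and M. Cucuringu. DIGRAC: digraph clustering based on flow imbalance. *arXiv:2106.05194*, 2021.

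[8] S. Heilman. On the propeller conjecture. *arXiv:2610.32158*, 2026.

[9] S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

[10] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37(1), 2007.

[11] S. Khot, D. Minzer, and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics*, 198(1), 2023.

[12] S. Khot and A. Naor. Sharp kernel clustering algorithms and their associated Grothendieck inequalities. *Random Structures & Algorithms*, 42(3), 2013.

[13] S. Khot and R. O'Donnell. SDP gaps and UGC-hardness for Max-Cut-Gain. *Theory of Computing*, 5, 2009.

[14] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31, 1979.

[15] S. Kwapień. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Mathematica*, 44, 1972.

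[16] S. Laenen. *Directed Graph Clustering Using Hermitian Laplacians*. MSc thesis, University of Edinburgh, 2019.

[17] S. Laenen and H. Sun. Higher-order spectral clustering of directed graphs. In *NeurIPS*, 2020.

[18] J. E. Littlewood. On bounded bilinear forms in an infinite number of variables. *Quarterly Journal of Mathematics*, 1, 1930.

[19] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 171(1), 2010.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] OpenAI. Preprint on the Unique Games Conjecture, 2026.

[22] G. Pisier. Sur les espaces de Banach K-convexes. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1979–80.

[23] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *STOC*, 2008.

[24] P. Raghavendra and D. Steurer. Towards computing the Grothendieck constant. In *SODA*, 2009.

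[25] G. Tyler and L. Zanetti. An improved and generalised analysis for spectral clustering. *arXiv:2511.23261*, 2025.

# Appendix A. Omitted Proofs of Chapter 3

## A.1 Remaining Rows of Table 3.1

**Cyclic flow.** Taking the $z_a$ to be the cube roots of unity gives $\Phi(N)\leqslant(2/\sqrt3)\|N\|_H$ for every flow matrix $N$. This is the computation behind [16, Lemma 3.1]. By (3.2), the triangle $P_3$ attains equality. So $\Gamma=2/\sqrt3$, and the algorithm has ratio $\rho/(1-\varepsilon)$ on all digraphs.

Since $\Delta=3$, we have $\gamma\geqslant3\kappa/8$. Every three-cluster meta-graph of the directed 4-cycle is zero or a triangle, so $\gamma\leqslant3/4$. Hence $1.53<\rho<5.5$.

In the other rows $1\leqslant\Delta\leqslant3$. By (3.1) and $\rho\geqslant1$, it suffices to estimate $\Gamma$.

**The $p$-norm.** Lemma 3.5 and Hölder's inequality give $\Gamma\leqslant2^{1/4}\max\{1,k^{2/p-3/2}\}$. The largest Paley tournament with $q\leqslant k$ gives $\Gamma\geqslant2\binom q2^{1/p}q^{-3/2}=\Omega(k^{2/p-3/2})$.

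**Paths and cycles.** Lemma 2.1 gives $|N_{ab}|\leqslant(\Lambda_{aa}+\Lambda_{bb})/2$. Each cluster lies on at most two edges of the pattern, so $\Phi(N)\leqslant\operatorname{tr}\Lambda$ and $\Gamma\leqslant2$.

**Hierarchies.** Write $a-1$ in binary with $\lceil\log_2k\rceil$ digits. For a position $j$, let $z_a$ be the basis vector indexed by the first $j-1$ digits, multiplied by $i$ if the $j$th digit is 1. For $a<b$, the number $\operatorname{Im}\langle z_a,z_b\rangle$ is 1 if the two strings first differ at position $j$, and 0 otherwise. Summing over $j$ gives $\Gamma\leqslant\lceil\log_2k\rceil$.

For the lower bound, take the circulation with $N_{ab}=k^{-2}\cot(\pi(b-a)/k)$ for $a\neq b$. It is circulant, with eigenvalues $0$ and $i(k-2j)/k^2$ for $0<j<k$. So $\|N\|_H\leqslant1/2$ by Lemma 2.1, while
$$\Phi(N)=\sum_{1\leqslant d<k/2}\frac{k-2d}{k^2}\cot\frac{\pi d}k\geqslant\sum_{1\leqslant d\leqslant k/4}\frac1{8d}=\Omega(\log k).\qquad\square$$

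## A.2 Proof of Lemma 3.7

Let $S=(x_1+\dots+x_r)/(2\sqrt{rD})$, and let $S'$ be $S$ clipped to $[-1,1]$. Hoeffding's inequality gives $\mathbb P[|S|>y]\leqslant2e^{-2Dy^2}$. Hence
$$\|S-S'\|_2^2\leqslant\int_0^\infty4y\,e^{-2D(1+y)^2}dy\leqslant e^{-2D}.$$
Every polynomial $p$ of degree at most $D$ on the cube satisfies $\|p\|_2\leqslant e^D\|p\|_1$ [20, Theorem 9.22]. So $|\mathbb E[(S-S')p]|\leqslant\|p\|_1$ for all such $p$.

By the Hahn–Banach theorem, there is a function $h$ with $\|h\|_\infty\leqslant1$ that has the same Fourier coefficients as $S-S'$ up to degree $D$. The function $\psi=(S'+h)/2$ takes values in $[-1,1]$, and its part of degree at most $D$ is $S/2$. □

# Appendix B. Omitted Proofs of Chapter 4

We use the invariance principle of Mossel, O'Donnell and Oleszkiewicz [19, Theorem 3.18] in the following form. Let $p:[k]^R\to\mathbb R$ have degree at most $D$, variance at most 1 and all influences at most $\delta$. If $\Psi$ is $C^3$ with bounded third derivative, then
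$$|\mathbb E\Psi(p)-\mathbb E\Psi(\widetilde p)|\leqslant C(\nu,D,\Psi)\sqrt\delta.$$

**Lemma B.1.** *For all $\nu,\eta,K$ and $\varepsilon>0$ there is $\delta>0$ such that the following holds for every $R$. If $f:[k]^R\to\mathcal S_K$ and all influences of $h=U_\eta f$ are at most $\delta$, then there is a map $g$ into $\mathcal S_K$ with $\|\widetilde h_a-g_a\|_2\leqslant\varepsilon$ for all $a\in[K]$.*

*Proof.* Let $\Psi(x)=x^4/(1+x^2)$ for $x<0$, and $\Psi(x)=0$ otherwise. This function is $C^3$ with bounded third derivative, and
$$\Psi(x)\leqslant(x_-)^2\leqslant\Psi(x)+\sqrt{\Psi(x)}.$$

Let $p$ be the part of $h_a$ of degree at most $D$, so that $\|p-h_a\|_2\leqslant\eta^D$. Since $h_a\geqslant0$, we have $\mathbb E\Psi(p)\leqslant\eta^{2D}$. The invariance principle gives $\mathbb E\Psi(\widetilde p)\leqslant\beta\triangleq\eta^{2D}+C(\nu,D,\Psi)\sqrt\delta$. Therefore
$$\|(\widetilde h_a)_-\|_2\leqslant\eta^D+(\beta+\sqrt\beta)^{1/2}.$$
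Choosing $D$ large and then $\delta$ small makes this at most $\varepsilon/K$.

Since $\sum_ah_a=1$, we also have $\sum_a\widetilde h_a=1$ identically. Put $s=\sum_a(\widetilde h_a)_-$ and $g_a=(\widetilde h_a)_+/(1+s)$. Then $g$ takes values in $\mathcal S_K$, and $|g_a-\widetilde h_a|\leqslant s$ pointwise. Finally, $\|s\|_2\leqslant\varepsilon$. □
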